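# Bernstein–Kantorovich estimation of copula densities with estimated marginals: counterexamples and exact conditions for pointwise convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bernstein–Kantorovich copula density estimator is studied when continuous marginals are replaced by the empirical distribution functions of the first $N\le n$ observations. For independent data, and under growth conditions that control the sampling error, necessary and sufficient conditions are obtained for strong consistency almost everywhere, and almost uniformly, for all bounded copula densities. In this setting, with ranks ($N=n$) and nondecreasing orders, almost everywhere consistency holds for every copula density if the largest order is $O(n)$. Otherwise, there is a bounded copula density for which the estimator diverges almost everywhere. For almost uniform consistency, the critical order is $n/\ln\ln n$. The examples show that the pointwise results of Sancetta (2007) do not extend to all strongly consistent estimators of the marginals.

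*AMS subject classification:* 62G07; 62G20; 42B25

*Keywords:* Bernstein polynomial; Copula; Ranks; Strong consistency; Tangential convergence

## 1. Introduction and notation

This paper asks how far the pointwise theory of copula density estimation extends from given marginals to estimated ones. Let $Z$ be a random vector in $\mathbb R^K$, $K\ge2$, with continuous marginals $F_1,\dots,F_K$, and suppose that
$$U:=(F_1(Z_1),\dots,F_K(Z_K))$$
has a density $f$, the copula density. Sancetta [11] studies the histogram of a sample of $U$, smoothed by Bernstein–Kantorovich polynomials of orders $m_1,\dots,m_K$. When $f(\ln^+f)^{K-1}$ is integrable and the orders grow slowly enough, he obtains strong consistency almost everywhere and almost uniformly [11, Theorem 10 and Corollary 11]. Section 2.1.4 of that paper asserts that the results persist when continuous marginals are replaced by strongly consistent estimators, and leaves the minimal conditions open.

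We show that the assertion is false for both pointwise results, even for independent data and bounded $f$. For independent data and empirical marginals, we determine exactly when each result survives, within a range of orders much wider than that of [11]. The example and the positive result meet with no gap. For ranks and nondecreasing orders in this range, the condition for almost everywhere consistency is $\max_km_k=O(n)$. The law of the iterated logarithm suggests the smaller critical order $n/\ln\ln n$, which turns out to be correct only for almost uniform consistency. We also find that updating the marginals less often can turn a divergent estimator into a consistent one.

The estimator goes back to Sancetta and Satchell [12]. Bouezmarni et al. [3] prove uniform strong consistency for $\alpha$-mixing data, and Bouezmarni et al. [2] allow densities that are unbounded at the corners. Janssen et al. [6] obtain asymptotic normality with unknown marginals. Segers et al. [14] study the Bernstein copula whose orders equal $n$. Schärer and Trutschnig [13] prove uniform convergence of the conditional distributions when the Markov kernel is continuous. The density results just cited assume that $f$ is smooth in the interior of the cube, which hides the effect studied here. We know of no earlier necessary and sufficient condition for almost everywhere consistency with estimated marginals.

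The effect is a displacement of the smoothing window. That displaced averages of a bounded function may diverge is an old theme, begun by Littlewood [8]. For nonrandom translations it was settled by Nagel and Stein [10], and in ergodic theory by Bellow et al. [1]. Our first criterion is modelled on theirs. Their theorems do not apply, because here the displacement depends on the point and on the data. Our use of Whitney cubes is adapted from the theory of the Marcinkiewicz integral (e.g. [16]).

Section 2 states the results and gives explicit cases. The proofs are in Section 3.

### 1.1. Notation

The orders $m=m(n)=(m_1,\dots,m_K)$ and the integers $N=N(n)\in\{1,\dots,n\}$ are nonrandom. Set
$$m^*:=\max_km_k,\qquad h_k:=m_k^{-1/2},\qquad h:=(h_1,\dots,h_K),\qquad h_*:=\min_kh_k,\qquad H:=\prod_kh_k.$$
For a scalar order $m$, let $P_{i,m}(u):=\binom miu^i(1-u)^{m-i}$ and
$$\kappa_m(u,v):=(m+1)P_{i,m}(u)\quad\text{for }v\in\Big(\frac i{m+1},\frac{i+1}{m+1}\Big],$$
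with $v=0$ assigned to $i=0$.

Products of vectors are componentwise, and distances refer to the maximum norm $\|\cdot\|$. A box is a product of intervals, and $|A|$ is the Lebesgue measure of $A$. The law of $U$ is $\mu$, the empirical measure of $U_1,\dots,U_n$ is $\mathbb P_n$, and $f=0$ outside $[0,1]^K$. The letter $C$ denotes finite constants that may change from line to line.

## 2. Copula density estimation with empirical marginals

Estimate each marginal by the empirical distribution function of the first $N$ observations. By continuity of the marginals, the transformed observations a.s. equal $G_{N,k}(U_{sk})$, where
$$G_{N,k}(v):=\frac1N\sum_{s=1}^NI\{U_{sk}\le v\}.$$
The estimator of [11] becomes
$$\hat f_n(u):=\frac1n\sum_{s=1}^n\prod_{k=1}^K\kappa_{m_k}\big(u_k,G_{N,k}(U_{sk})\big).\tag{1}$$
For $N=n$ this is the usual estimator based on ranks. With $G^{-1}(v):=\inf\{x:G(x)\ge v\}$, it averages over a window with sides of order $h_1,\dots,h_K$ around the point
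$$x_n(u):=\big(G_{N,1}^{-1}(u_1),\dots,G_{N,K}^{-1}(u_K)\big).\tag{2}$$

**Condition 1.** The $U_s$ are independent with copula density $f$.

**Condition 2.** As $n\to\infty$:

(i) $\min_km_k\to\infty$ and $N\to\infty$;

(ii) $\sqrt{m_1\cdots m_K}\,\ln n=o(n)$;

(iii) $\sqrt{m^*}\,\ln N=o(N)$.

**Condition 3.** Either $f(\ln^+f)^{K-1}$ is integrable, or the vectors $m(n)$ are totally ordered componentwise.

**Remark 4.** For ranks, (iii) follows from (ii). Condition 3 places no restriction on $f$ when the orders are nondecreasing in $n$, or equal across coordinates. With given marginals, Conditions 1–3 already imply almost uniform, hence a.e., strong consistency (see Lemma 13). The failures below are therefore caused by estimation of the marginals alone.

For $t\ge1$, let $\mathcal N(t)$ be the least number of closed intervals of length $1/t$ needed to cover
$$\{1/N(n):\ m^*(n)\ge t\}.$$
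The first criterion is
$$\sup_{t\ge1}\mathcal N(t)<\infty.\tag{3}$$

**Theorem 5.** *Suppose Conditions 1 and 2 hold.*

(i) *If (3) and Condition 3 hold, then a.s. $\hat f_n(u)\to f(u)$ for a.e. $u\in[0,1]^K$.*

(ii) *If (3) fails, there is a copula density $f\le2$ for which, a.s.,*
$$\limsup_n\hat f_n(u)-\liminf_n\hat f_n(u)\ge1\quad\text{for a.e. }u\in[0,1]^K.$$

**Remark 6.** The standard deviation of $G_{N,k}(v)-G_{N',k}(v)$ is proportional to $|1/N-1/N'|^{1/2}$. Informally, (3) says that the windows narrower than $\lambda$ typically occupy a bounded number of positions at resolution $\lambda$. This is an averaged form of the condition of Nagel and Stein [10].

For the second criterion, let $\bar m_j:=\max\{m^*(n):2^j\le N(n)<2^{j+1}\}$, omitting those $j\ge0$ for which there is no such $n$. The criterion is
$$\sum_j\exp\{-c\,2^j/\bar m_j\}<\infty\quad\text{for some }c>0.\tag{4}$$

**Theorem 7.** *Suppose Conditions 1 and 2 hold.*

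(i) *If (4) and Condition 3 hold, then for every $\beta>0$ there is a nonrandom compact $S\subset[0,1]^K$ with $|S|>1-\beta$ and*
$$\sup_{u\in S}|\hat f_n(u)-f(u)|\to0\quad a.s.$$

(ii) *If (4) fails, there is a copula density $f\le2$ such that, for every nonrandom Borel set $S\subset[0,1]^K$ with $|S|>0$,*
$$\limsup_n\,\sup_{u\in S}|\hat f_n(u)-f(u)|\ge1\quad a.s.$$

**Remark 8.** As in the proof of [11, Corollary 11], the set $S$ does not depend on the sample. If it were allowed to, Egorov's theorem would reduce the question to Theorem 5.

For monotone sequences the criteria simplify.

**Corollary 9.** *Suppose Condition 2 holds, the orders are nondecreasing, and $N(n+1)-N(n)\in\{0,1\}$. Then (3) holds if and only if $m^*=O(N)$. Moreover, (4) holds if $m^*=O(N/\ln\ln N)$, and fails if $m^*\ln\ln N/N\to\infty$.*

The positive part of Theorem 5 extends to dependent data.

**Proposition 10.** *Let $(U_s)$ be stationary with copula density $f$ and uniform mixing coefficients $\varphi_j=O(j^{-a})$ for some $a>0$. Suppose Condition 2(i), Condition 3 and (3) hold, and that for some $\delta>0$,*
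$$\sqrt{m_1\cdots m_K}=O(n^{1-\delta}),\qquad\sqrt{m^*}=O(N^{1-\delta}).$$
*Then a.s. $\hat f_n(u)\to f(u)$ for a.e. $u$.*

### 2.1. Further remarks

The data are independent in this subsection unless stated otherwise.

#### 2.1.1. Strongly consistent marginals are not enough

Take $m_k=\lceil n^\gamma\rceil$ for all $k$, with $0<\gamma<2/(3K)$. These orders meet the requirements of [11, Theorem 10]. Let $N=\lceil n^\nu\rceil$ with $\gamma/2<\nu\le1$. The marginal estimators are then uniformly strongly consistent, and Condition 2 holds.

By Corollary 9, a.e. consistency for all bounded copula densities holds exactly when $\nu\ge\gamma$, and almost uniform consistency exactly when $\nu>\gamma$. Each $\nu\in(\gamma/2,\gamma)$ thus contradicts the assertion in [11, Section 2.1.4] for both pointwise results.

#### 2.1.2. Ranks

The assumptions of [11, Theorem 10] imply $\varphi_j=O(j^{-1/2})$ and $m_1\cdots m_K=o(n^{2/3})$. By Proposition 10, that theorem does remain true for ranks.

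Under Condition 2, failure with ranks requires unequal orders, because equal orders satisfy $m^*=o(n/\ln n)$. For example, let $K=2$ and $m_2=\lceil\sqrt n\rceil$. The table shows whether consistency holds for all copula densities.

| $m_1$ (large $n$) | Almost everywhere | Almost uniformly |
|---|---|---|
| $\lceil n/\ln\ln n\rceil$ | yes | yes |
| $n$ | yes | no |
| $\lceil n\ln\ln n\rceil$ | no | no |

With given marginals, every entry would be "yes".

#### 2.1.3. Updating the marginals less often

Suppose the orders diverge, satisfy Condition 2(ii), and obey $m^*\le n^\gamma$ for some $\gamma<2$. Choose $1<\theta<2/\gamma$. For $n\ge2$, let $N(n)$ be the largest number of the form $\lfloor\exp(\theta^i)\rfloor$, $i\ge0$, that does not exceed $n$. Then $N\ge n^{1/\theta}/2$, which gives Condition 2(iii).

If $m^*(n)\ge t$, then $N(n)\ge\sqrt t/2$. The sequence $N$ takes a bounded number of values in $[\sqrt t/2,t]$, and the reciprocals of its larger values lie in $[0,1/t]$. Hence (3) holds. In the last row of the table, these less accurate marginals restore a.e. consistency for every copula density.

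## 3. Proofs

We use two standard sets of estimates. First, by the inequalities of Rosenthal and Doob, for $q\ge2$ and Borel $A$,
$$\mathbb E\max_{i\le n}\Big|\sum_{s\le i}\big(I\{U_s\in A\}-\mu(A)\big)\Big|^q\le C_q\big\{(n\mu(A))^{q/2}+n\mu(A)\big\}.\tag{5}$$

Second, with $p=i/m$ we have $P_{i,m}(a)=P_{i,m}(p)e^{-mD}$, where the Bernoulli relative entropy $D$ satisfies
$$2(p-a)^2\le D\le\frac{(p-a)^2}{a(1-a)}.$$
Stirling's formula gives $(2m)^{-1/2}\le P_{i,m}(p)\le\min\{1,(2\pi mp(1-p))^{-1/2}\}$. Therefore
$$P_{i,m}(a)\ge(2m)^{-1/2}\exp\Big\{-\frac{(i-ma)^2}{ma(1-a)}\Big\},\tag{6}$$
and, uniformly for $u$ in compact subsets of $(0,1)$,
$$\kappa_m(u,v)\le C\sqrt m\,\exp\{-\sqrt m\,|v-u|\}.\tag{7}$$

Conditions 1 and 2 are assumed in the lemmas. We begin with the sampling error.

**Lemma 11.** *Almost surely, for every $\eta>0$ and all large $n$, every box $R$, every interval $J\subset[0,1]$ and every $k$ satisfy*
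$$|\mathbb P_n(R)-\mu(R)|\le\eta(\mu(R)+H),\qquad\big|\mathbb P_N\{x:x_k\in J\}-|J|\big|\le\eta(|J|+h_*).$$

**Proof.** For $\eta\le1$, Bernstein's inequality gives
$$\Pr\big(|\mathbb P_n(R)-\mu(R)|>\eta\mu(R)+A\ln n/n\big)\le2n^{-A\eta/3}.$$
There are $O(n^{2K})$ open or closed boxes in the cube with corners in $n^{-1}\mathbb Z^K$. For large $A$, the Borel–Cantelli lemma controls all of them. Any box in the cube lies between two such boxes (the inner one possibly empty) whose $\mu$-measures differ by at most $2K/n$, because the marginals are uniform.

Thus, eventually, $|\mathbb P_n(R)-\mu(R)|\le\eta\mu(R)+C\ln n/n$ for all boxes. Apply this at the sample sizes $n$ and $N(n)$, for rational $\eta$, and use Condition 2. $\square$

In particular, $x_n(u)\to u$ uniformly, a.s. The next lemma reduces the estimator to averages of $f$ around $x_n(u)$.

**Lemma 12.** *On the event of Lemma 11, consider any sequence of pairs $(n,u_n)$ with $n\to\infty$ and $u_n\to u\in(0,1)^K$. Put $x_n:=x_n(u_n)$. Suppose there are constants $\alpha$ and $C$ such that, for every $r\ge1$,*
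$$\int_{[-r,r]^K}|f(x_n+ht)-\alpha|\,dt\to0,\qquad\sup_n\int_{[-r,r]^K}f(x_n+ht)\,dt\le Cr^{K+1}.$$
*Then $\hat f_n(u_n)\to\alpha$.*

**Proof.** Define $\nu_n(B):=\mathbb P_n(x_n+hB)/H$. By Lemma 11, $\nu_n(B)\to\alpha|B|$ for each bounded box $B$. Also, for large $n$, $\nu_n([-r,r]^K)\le Cr^{K+1}$ for all $r\ge1$. We have $\hat f_n(u_n)=\int\psi_n\,d\nu_n$, where
$$\psi_n(t):=\prod_kh_k\,\kappa_{m_k}\big(u_{nk},G_{N,k}(x_{nk}+h_kt_k)\big)$$
if $x_n+ht\in[0,1]^K$, and $\psi_n(t):=0$ otherwise.

The difference $G_{N,k}(x_{nk})-u_{nk}$ lies between zero and the jump of $G_{N,k}$ at $x_{nk}$. By Lemma 11, that jump is eventually at most $\eta h_*$. A second use of the lemma gives, for $x_n+ht$ in the cube,
$$|G_{N,k}(x_{nk}+h_kt_k)-u_{nk}-h_kt_k|\le\eta h_k(|t_k|+2).$$
By the de Moivre–Laplace local limit theorem, $\psi_n$ converges locally uniformly to the product of the centred normal densities with variances $u_k(1-u_k)$. By (7), eventually $\psi_n(t)\le Ce^{-\|t\|/2}$. The growth bound on $\nu_n$ makes the tails uniformly negligible, so $\int\psi_n\,d\nu_n\to\alpha$. $\square$

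It follows that the window need only stay close to a fixed good set. It does not have to stay within its own width of $u$.

**Lemma 13.** *Under Condition 3, for each $\beta\in(0,1)$ there is a nonrandom compact $S\subset(0,1)^K$, with $|S|>1-\beta$, for which the following holds a.s. Along any sequence of pairs with $n\to\infty$, $u_n\in S$ and*
$$\operatorname{dist}(x_n(u_n),S)=O(h_*),$$
*we have $\hat f_n(u_n)-f(u_n)\to0$. With given marginals, the estimator converges to $f$ uniformly on $S$, a.s.*

**Proof.** Put $M_r(z):=\sup_n(2r)^{-K}\int_{[-r,r]^K}f(z+ht)\,dt$. We claim that for a.e. $z$,
$$\int_{[-r,r]^K}|f(z+ht)-f(z)|\,dt\to0\quad(r=1,2,\dots),\qquad\sup_{i\ge0}2^{-i}M_{2^i}(z)<\infty.\tag{8}$$

Suppose first that $f(\ln^+f)^{K-1}$ is integrable. By the Jessen–Marcinkiewicz–Zygmund theorem [7] (see also [5]), at a.e. point the averages of $f$ over boxes containing the point are bounded, and converge to $f$ as the diameters vanish. Applying this also to $|f-c|$ on the cube, for rational $c$, gives (8).

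Suppose instead that the $m(n)$ are totally ordered. For fixed $r$, the boxes $h(n)[-r,r]^K$ are nested. Vitali's covering argument gives $|\{M_r>y\}|\le3^K\|f\|_1/y$, and the same for any integrable function. Approximation by continuous functions yields the first part of (8). Summing over $r=2^i$ at the levels $2^iy$ yields the second.

By the theorems of Lusin and Egorov, choose $S$ on which $f$ is continuous, each limit in (8) is uniform, and the supremum in (8) is bounded. Passing to a subsequence, assume $u_n\to u\in S$. Let $z_n\in S$ be nearest to $x_n(u_n)$. Then $z_n\to u$ and, for some $A$,
$$x_n(u_n)+h[-r,r]^K\subset z_n+h[-r-A,r+A]^K.$$
Lemma 12 applies with $\alpha=f(u)=\lim f(u_n)$. For given marginals, replace $G_{N,k}$ by the identity throughout, so that $x_n(u)=u$. $\square$

The main estimate bounds the volume of the set of points whose narrow windows ever visit a given cube.

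**Lemma 14.** *Suppose (3) holds. For a cube $Q=\prod_k(a_k,a_k+\lambda]\subset(0,1]^K$, let*
$$B_Q:=\{u\in(0,1]^K:\ x_n(u)\in Q\text{ for some }n\text{ with }h_*(n)\le\lambda\}.$$
*Then $\mathbb E|B_Q|\le C|Q|$, where $C$ does not depend on $Q$.*

**Proof.** We have $x_n(u)\in Q$ exactly when
$$u\in\prod_k\big(G_{N,k}(a_k),\,G_{N,k}(a_k+\lambda)\big].\tag{9}$$
By (3) with $t=\lambda^{-2}$, the relevant values of $N$ fall into a bounded number of groups, within each of which $1/N$ varies by at most $\lambda^2$. Fix a group $\Gamma$ with least element $N_0$, and drop the index $k$. We claim that for every $a$,
$$\Big\|\sup_{N\in\Gamma}|G_N(a)-G_{N_0}(a)|\Big\|_{L_K}\le C\lambda.\tag{10}$$

Write $T_N:=N(G_N(a)-a)$. If $\lambda^2N_0>1/2$, apply (5) on dyadic blocks to obtain
$$\Big\|\sup_{N\ge N_0}|T_N|/N\Big\|_{L_K}\le CN_0^{-1/2}\le C\lambda.$$
If $\lambda^2N_0\le1/2$, every $N\in\Gamma$ satisfies $N\le2N_0$ and $N-N_0\le2\lambda^2N_0^2$. Moreover,
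$$|G_N(a)-G_{N_0}(a)|\le|T_N-T_{N_0}|/N_0+\lambda^2|T_{N_0}|.$$
Now (5) bounds the left side of (10) by $C\lambda+C\lambda^2\sqrt{N_0}\le C\lambda$. This proves the claim.

Condition 2 gives $N_0\lambda\ge\inf_nN(n)h_*(n)>0$. Hence (5) also yields
$$\|G_{N_0}(a+\lambda)-G_{N_0}(a)\|_{L_K}\le C\lambda.$$
The boxes (9) with $N\in\Gamma$ therefore lie in one random box, each of whose side lengths has $L_K$ norm at most $C\lambda$. By Hölder's inequality, its expected volume is at most $C\lambda^K$. Sum over the groups. $\square$

We turn to the examples, which share the following form. Suppose we are given numbers $1=\delta_0\ge\delta_1\ge\dots>0$ and Borel sets $E_\ell\subset\mathbb R$, $\ell\ge1$, such that
$$|E_\ell\cap J|\le12\cdot2^{-\ell}|J|\quad\text{for every interval }J\text{ with }|J|\ge\delta_{\ell-1}.\tag{11}$$
Almost every $x$ lies in finitely many $E_\ell$. Let $g(x)\in\{0,1\}$ be the parity of the last $\ell$ with $x\in E_\ell$, and put $g(x)=0$ if there is no last one. Let $\bar g:=\int_0^1g$, and let $w=1$ on $[0,1/2]$ and $w=-1$ on $(1/2,1]$. Then
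$$f(u):=1+(g(u_1)-\bar g)\,w(u_2)\tag{12}$$
is a copula density bounded by 2.

Call $(n,v)$ a *hit at stage $\ell$* if $h_1(n)\ge\delta_\ell$ and
$$[x-\ell h_1(n),\,x+\ell h_1(n)]\subset E_\ell,\qquad\text{where }x=G_{N(n),1}^{-1}(v).$$
Hits involve only the variables $U_{s1}$. These are independent and uniform whatever $f$ is, so probabilities of hits can be computed before $f$ has been constructed.

**Lemma 15.** *For the density (12), the following holds a.s. Let $\ell\to\infty$ through integers of a fixed parity $p\in\{0,1\}$. Suppose $n_\ell\to\infty$, $u^{(\ell)}\to u\in(0,1)^K$ with $u_2\ne1/2$, and $(n_\ell,u_1^{(\ell)})$ is a hit at stage $\ell$. Then*
$$\hat f_{n_\ell}(u^{(\ell)})\to1+(p-\bar g)w(u_2).$$

**Proof.** For $1\le r\le\ell$, the interval $J=[x-rh_1,x+rh_1]$ lies in $E_\ell$ and has length at least $\delta_\ell$. By (11), the later sets cover at most a fraction $12\cdot2^{-\ell}$ of $J$. On the rest of $J$ we have $g=p$. Since $w$ is constant near $u_2$ and $f$ is bounded, Lemma 12 applies. $\square$

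The last lemma shows that well separated values of $1/N$ give different window positions.

**Lemma 16.** *For every $\eta>0$ there is $A\ge1$ with the following property. If $N<N'$, $Nd\ge1$ and $1/N-1/N'\ge A^2d^2$, then*
$$\int_0^1\Pr\big(G_{N,1}^{-1}(v)\text{ and }G_{N',1}^{-1}(v)\text{ lie in the same block }(rd,(r+1)d],\ r\in\mathbb Z\big)\,dv\le\eta.$$

**Proof.** Drop the index 1, and note that $d\le1/A$. The contribution of a block $(a,a+d]$ is the expected length of
$$(G_N(a),G_N(a+d)]\cap(G_{N'}(a),G_{N'}(a+d)].$$
Fix $\tau\in(0,1/2)$. The blocks with $a\notin[\tau,1-\tau]$ contribute at most $2\tau+d$ in total.

For any other block, let $X$ be the sum of the lengths of the two intervals, and let $\Delta:=G_N(a)-G_{N'}(a)$. The intersection has length at most $X\,I\{|\Delta|\le X\}$. We have $\mathbb EX\le2d$ and $\mathbb EX^2\le8d^2$.

The variable $\Delta$ is a sum of independent centred terms bounded by $1/N\le d$. Its variance is
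$$a(1-a)(1/N-1/N')\ge\tau A^2d^2/2.$$
By the inequalities of Markov and Berry–Esseen,
$$\Pr(|\Delta|\le X)\le\Pr(X>d\sqrt A)+\Pr(|\Delta|\le d\sqrt A)\le C(\tau A)^{-1/2}.$$
There are at most $1/d$ such blocks. By the Cauchy–Schwarz inequality, the integral is at most $2\tau+1/A+C(\tau A)^{-1/4}$. Choose $\tau$ small and then $A$ large. $\square$

We can now prove the results of Section 2.

**Proof of Theorem 5.** (i) Take $S$ from Lemma 13. Consider the maximal half-open dyadic cubes $Q\subset(0,1]^K$ whose side $\lambda_Q$ is at most $\operatorname{dist}(Q,S)$. They partition $(0,1]^K\setminus S$. By maximality, every point of $Q$ is within $4\lambda_Q$ of $S$.

Lemma 14 gives
$$\sum_Q\mathbb E|B_Q|\le C\sum_Q|Q|<\infty.$$
Hence, a.s., almost every $u\in S$ lies in only finitely many $B_Q$. Fix such a $u$.

If $\operatorname{dist}(x_n(u),S)>4h_*(n)$, then $x_n(u)$ lies in a cube $Q$ with $\lambda_Q>h_*(n)$, and so $u\in B_Q$. The finitely many such cubes are at positive distance from $u$, whereas $x_n(u)\to u$. Thus $\operatorname{dist}(x_n(u),S)\le4h_*(n)$ for all large $n$. Lemma 13 gives $\hat f_n(u)\to f(u)$. Let $\beta\to0$ along a sequence.

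(ii) After relabelling the coordinates, $\mathcal N(t)$ remains unbounded when $m^*$ is replaced by $m_1$ in its definition. Since $\mathcal N(t)\le t+1$, its large values occur at large $t$. A set that needs $\mathcal N$ covering intervals of length $1/t$ contains $\mathcal N$ points at mutual distance at least $1/t$. By thinning these points, for any $L$ and $A'$ we can find arbitrarily large $t$ and indices $n_1,\dots,n_L$ such that, with $N_i:=N(n_i)$,
$$m_1(n_i)\ge t,\qquad|1/N_i-1/N_j|\ge A'/t\quad(i\ne j).\tag{13}$$

*Construction of stage $\ell$.* Suppose $\delta_{\ell-1}$ is given. Put $L:=\ell2^\ell$, and take $A$ from Lemma 16 with $\eta=e^{-\ell}/L^2$. Apply (13) with $A'=(A\ell2^\ell)^2$, and set
$$b:=\ell t^{-1/2},\qquad d:=2^\ell b.$$
Take $t$ so large that $d\le\delta_{\ell-1}$, and that $n_i\ge\ell$ and $N_id\ge1$ for all $i$. The last requirement can be met because $d\ge h_1(n_i)$ and $Nh_*\to\infty$. Put $\delta_\ell:=\min\{\delta_{\ell-1},h_1(n_1),\dots,h_1(n_L)\}$.

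Split each block $(rd,(r+1)d]$ into $2^\ell$ cells of length $b$. Select one cell uniformly at random in each block, independently across blocks and independently of the data. Let $E_\ell$ be the closed $b$-neighbourhood of the selected cells. An interval $J$ with $|J|\ge d$ meets at most $4|J|/d$ enlarged cells, each of length $3b$. Thus (11) holds for every selection.

*Probability of a hit.* Since $\ell h_1(n_i)\le b$, the pair $(n_i,v)$ is a hit whenever $G_{N_i,1}^{-1}(v)$ lies in a selected cell. Draw $v$ uniformly and independently of everything else. By Lemma 16, these $L$ quantiles lie in distinct blocks with probability at least $1-e^{-\ell}$. When they do, the conditional probability that none lies in a selected cell is
$$(1-2^{-\ell})^L\le e^{-\ell}.$$
We can therefore fix a nonrandom selection for which
$$\int_0^1\Pr\big(\text{no }(n_i,v)\text{ is a hit at stage }\ell\big)\,dv\le2e^{-\ell}.$$

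Define $f$ by (12). By the Borel–Cantelli lemma and Fubini's theorem, a.s. almost every $v$ has a hit at every large stage. By Lemma 15, for a.e. $u$ both $1-\bar gw(u_2)$ and $1+(1-\bar g)w(u_2)$ are limit points of $\hat f_n(u)$. They differ by one. $\square$

**Proof of Theorem 7.** (i) The sequence $D_N:=N\sup_v|G_{N,k}(v)-v|$ is a submartingale. The Dvoretzky–Kiefer–Wolfowitz inequality [9] states that $\Pr(D_N>y\sqrt N)\le2e^{-2y^2}$, so $\mathbb E\exp(D_N^2/N)\le3$. By Doob's inequality,
$$\Pr\Big(\max_{N\le2^{j+1}}D_N>2^j\sqrt{2c/\bar m_j}\Big)\le3\exp\{-c\,2^j/\bar m_j\}.$$
By (4) and the Borel–Cantelli lemma, a.s. $\sup_u\|x_n(u)-u\|\le\sqrt{2c}\,h_*(n)$ for all large $n$. Lemma 13 then applies to every sequence $u_n\in S$, which gives uniform convergence.

(ii) For each $j$, choose an index $n^{(j)}$ and a coordinate that attain $\bar m_j$. For some coordinate, say the first, the corresponding part of the series (4) diverges for every $c$. Keep only those $j$, and put $y_j:=N(n^{(j)})/m_1(n^{(j)})$. Then $\sum_je^{-cy_j}=\infty$ for every $c$. Consequently, for every $c>0$,
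$$\#\{j:y_j\le y\}\ge e^{cy}\quad\text{for arbitrarily large integers }y,\tag{14}$$
since otherwise $\sum_je^{-2cy_j}$ would converge.

*Construction of stage $\ell$.* Put $c_\ell:=18\,\ell^3\,16^\ell$. Take a large $y\ge64$ that satisfies (14) with $c=5c_\ell$. Let $L$ be the power of two in $[e^{2c_\ell y},2e^{2c_\ell y})$, so that $L\ge2^\ell$.

At least $L^2$ indices $j$ have $y_j\le y$. Keeping every $L$th one gives $n_1,\dots,n_L$ such that, with $N_i:=N(n_i)$,
$$N_1\ge2^{L-1},\qquad N_{i+1}\ge2^{L-1}N_i,\qquad h_1(n_i)\le\sqrt{y/N_i}.$$
Let $b_i$ be the integer power of two in $[\ell\sqrt{y/N_i},\,2\ell\sqrt{y/N_i})$, and let $d_i:=2^\ell Lb_i$. If $y$ is large enough, then
$$d_1\le\min\{\delta_{\ell-1},1/\ell\},\qquad d_{i+1}\le b_i.\tag{15}$$
Define
$$E_\ell:=\bigcup_{i\le L}\big(d_i\mathbb Z+[-2b_i,2b_i]\big),\qquad\delta_\ell:=\min\{\delta_{\ell-1},h_1(n_1),\dots,h_1(n_L)\}.$$
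The $i$th set in the union has period at most $\delta_{\ell-1}$ and density $4\cdot2^{-\ell}/L$. Hence (11) holds. Define $f$ by (12).

*Choice of points in $S$.* Let $|S|>0$. Passing to a subset of positive measure, assume that $S$ is compact, lies in $(0,1)^K\setminus\{u_2=1/2\}$, and that $g(u_1)$ and $w(u_2)$ are constant on $S$. Let $S_1$ be its projection on the first axis. The sets
$$W_i:=[0,1)\cap\big(d_i\mathbb Z+[0,4^\ell b_i)\big)$$
have measure $2^\ell/L$. By (15), they depend on disjoint groups of binary digits, so they are independent under Lebesgue measure.

If $S_1$ misses $r$ of these sets, then $|S|\le|S_1|\le\exp(-r2^\ell/L)$. For large $\ell$, it follows that $S_1$ meets at least $L/2$ of them. For each such $i$, fix $v_i\in S_1$ and $a_i\in d_i\mathbb Z$ with
$$0\le v_i-a_i<4^\ell b_i\le1/\ell.$$
For large $\ell$, the $a_i$ stay in a fixed compact subset of $(0,1)$.

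*Probability of a hit.* Put $N_0:=0$ and
$$T_i:=\sum_{N_{i-1}<s\le N_i}\big(I\{U_{s1}\le a_i\}-a_i\big),\qquad T_i':=\sum_{s\le N_{i-1}}\big(I\{U_{s1}\le a_i\}-a_i\big).$$
The events $A_i:=\{|T_i-N_i(v_i-a_i)|\le\sqrt{N_i}\}$ are independent.

Each $A_i$ concerns a binomial variable with between $N_i/2$ and $N_i$ trials, and specifies at least $\sqrt{N_i}$ integer values. These differ from the mean by at most
$$\min\big\{3\ell4^\ell\sqrt{yN_i},\ 2N_i/\ell\big\}.$$
For large $\ell$, they are all possible values, and $a_i(1-a_i)\ge1/\ell$. Thus (6) gives $\Pr(A_i)\ge\frac12e^{-c_\ell y}$. The probability that no $A_i$ occurs is at most
$$\exp\{-Le^{-c_\ell y}/4\}\le e^{-\ell}.$$
By Chebyshev's inequality, the probability that $|T_i'|>\sqrt{N_i}$ for some $i$ is at most $L2^{1-L}$. Both bounds are summable in $\ell$. Hence, a.s., at every large stage there is an $i$ with
$$|G_{N_i,1}(a_i)-v_i|\le2N_i^{-1/2}\le b_i/4.$$

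Since $b_i\ge\ell h_1(n_i)$, Lemma 11 shows that eventually $G_{N_i,1}$ increases by at least $b_i/2$ on each of $(a_i-b_i,a_i]$ and $(a_i,a_i+b_i]$. Therefore $|G_{N_i,1}^{-1}(v_i)-a_i|\le b_i$, and $(n_i,v_i)$ is a hit at stage $\ell$.

Finally, take the stages whose parity differs from the value of $g(u_1)$ on $S$. At each such stage, choose a point of $S$ whose first coordinate gives a hit. Pass to a convergent subsequence of these points. By Lemma 15, the absolute error at these points tends to one. $\square$

**Proof of Corollary 9.** If $m^*\le CN$, the set that defines $\mathcal N(t)$ lies in $[0,C/t]$, so (3) holds.

Conversely, take $t=m^*(n)$ and $N=N(n)$. By monotonicity, that set contains $1/N,1/(N+1),\dots,1/(2N)$. These points are at least $1/(4N^2)$ apart, so
$$\mathcal N(t)\ge\frac N{1+4N^2/t}\ge\min\Big\{\frac N2,\frac{m^*}{8N}\Big\}.$$
Thus (3) fails if $m^*/N$ is unbounded.

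Every $j$ occurs in (4). If $m^*=O(N/\ln\ln N)$, then $2^j/\bar m_j\ge c'\ln j$ for some $c'>0$ and all large $j$, so the series converges for large $c$. If $m^*\ln\ln N/N\to\infty$, then $2^j/\bar m_j=o(\ln j)$, so the series diverges for every $c$. $\square$

**Proof of Proposition 10.** The maximal correlation coefficients satisfy $\rho_j\le2\varphi_j^{1/2}$ (e.g. [4]). Hence $\sum_i\rho_{2^i}^{2/q}<\infty$ for every $q\ge2$. Under this condition, Shao [15, Theorem 1.1] gives, for centred stationary functions $X_s$ of $U_s$,
$$\mathbb E\max_{i\le n}\Big|\sum_{s\le i}X_s\Big|^q\le C\big\{(n\mathbb EX_1^2)^{q/2}+n\mathbb E|X_1|^q\big\},$$
where $C$ depends only on $q$ and the mixing coefficients. Thus (5) remains valid.

By (5) and Markov's inequality,
$$\Pr\big(|\mathbb P_n(R)-\mu(R)|>\eta\mu(R)+n^{\delta/2-1}\big)\le C_{q,\eta}\,n^{-\delta q/4}.$$
For large $q$, this replaces Bernstein's inequality in Lemma 11, because $n^{\delta/2-1}=o(H)$ and $N^{\delta/2-1}=o(h_*)$. Lemmas 12–14 and the proof of Theorem 5(i) use the joint law of the data only through stationarity, Lemma 11 and (5). They therefore apply unchanged. $\square$

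## References

[1] A. Bellow, R. Jones, J. Rosenblatt, Convergence for moving averages, Ergodic Theory Dynam. Systems 10 (1990) 43–62.

[2] T. Bouezmarni, A. El Ghouch, A. Taamouti, Bernstein estimator for unbounded copula densities, Statist. Risk Model. 30 (2013) 343–360.

[3] T. Bouezmarni, J.V.K. Rombouts, A. Taamouti, Asymptotic properties of the Bernstein density copula estimator for α-mixing data, J. Multivariate Anal. 101 (2010) 1–10.

[4] R.C. Bradley, Basic properties of strong mixing conditions. A survey and some open questions, Probab. Surv. 2 (2005) 107–144.

[5] M. de Guzmán, Differentiation of Integrals in $\mathbb R^n$, Lecture Notes in Mathematics, vol. 481, Springer, Berlin, 1975.

[6] P. Janssen, J. Swanepoel, N. Veraverbeke, A note on the asymptotic behavior of the Bernstein estimator of the copula density, J. Multivariate Anal. 124 (2014) 480–487.

[7] B. Jessen, J. Marcinkiewicz, A. Zygmund, Note on the differentiability of multiple integrals, Fund. Math. 25 (1935) 217–234.

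[8] J.E. Littlewood, On a theorem of Fatou, J. London Math. Soc. 2 (1927) 172–176.

[9] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, Ann. Probab. 18 (1990) 1269–1283.

[10] A. Nagel, E.M. Stein, On certain maximal functions and approach regions, Adv. Math. 54 (1984) 83–106.

[11] A. Sancetta, Nonparametric estimation of distributions with given marginals via Bernstein–Kantorovich polynomials: $L_1$ and pointwise convergence theory, J. Multivariate Anal. 98 (2007) 1376–1390.

[12] A. Sancetta, S. Satchell, The Bernstein copula and its applications to modeling and approximations of multivariate distributions, Econometric Theory 20 (2004) 535–562.

[13] K. Schärer, W. Trutschnig, Estimating conditional distributions via Sklar's theorem and empirical checkerboard approximations, with consequences to nonparametric regression, arXiv:2602.01144, 2026.

[14] J. Segers, M. Sibuya, H. Tsukahara, The empirical beta copula, J. Multivariate Anal. 155 (2017) 35–51.

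[15] Q.-M. Shao, Maximal inequalities for partial sums of ρ-mixing sequences, Ann. Probab. 23 (1995) 948–965.

[16] E.M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, Princeton, 1970.
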